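# Smoothing Bipartite Max-Cut: A Worst-Case Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual method PDBO of Liu et al. starts from a convex extension of a binary objective and deforms it until the iterates become binary. Its guarantee concerns binarity alone, and its solution quality is attributed to the convex start. We determine what this mechanism can guarantee for Max-Cut on connected bipartite graphs. We assume exact arithmetic, the quadratic constraint, short primal steps, dual steps that are smaller by at least a polynomial factor, and an initial multiplier equal to a fixed $\kappa\in(1,2)$ times the convexity threshold.

We construct unweighted $n$-vertex graphs on which, with probability $1-\varepsilon$ over the random start, no nearly binary point among the first $n^{\Omega(n)}$ iterates cuts more than a $\frac12+\varepsilon$ fraction of the edges. Conversely, suitable steps find the maximum cut of every connected bipartite graph in $n^{O(n)}$ iterations with high probability. In this regime, beating a random cut therefore takes $n^{\Theta(n)}$ iterations in the worst case, which is more than exhaustive search. For minimum source–sink cuts, the failure holds for every starting point, every $\kappa>1$ and arbitrarily slow dual updates.

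## 1 Introduction

We study the binary optimization problems

$$\min_{x\in\{0,1\}^n}\ \mp\sum_{ij\in E}(x_i+x_j-2x_ix_j) \tag{1}$$

on a graph $G=(V,E)$. The minus sign gives Max-Cut. The plus sign, with a source fixed at $1$ and a sink fixed at $0$, gives Min-Cut.

Continuation methods attack (1) by relaxing it to the cube, adding a convexifying term, and gradually turning that term into an integrality penalty [2, 3]. Liu et al. [1] give each variable its own multiplier and update the multipliers by gradient ascent with step $\beta$. Their method, PDBO, performs strongly on large benchmarks. Their Theorem 3.7 bounds the time to reach an $\epsilon$-binary point by $O(\|y^0-y^*\|_1/(\beta\epsilon))$, where $y^0$ and $y^*$ are the initial and limiting multipliers. For the objective value, they offer a landscape explanation: the method starts in a single basin, which deforms gradually.

Related dynamics have been studied through their first bifurcation. Kalinin and Berloff [4] call an instance simple if the signs of its leading eigenvector are optimal, and Lamers et al. [5] refine this classification by numerical continuation. Every connected bipartite graph is simple in this sense, so these graphs are a natural first test for a quality guarantee.

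Lower bounds on tractable instances are known for other kinds of annealing. Simulated annealing can be exponentially slow for maximum matching [6], and it can need $\exp(n^{\Omega(1)})$ steps to approximate bipartite independent sets [7]. Closest in mechanism is Reichardt's weighted ferromagnetic chain [8], on which quantum annealing has an exponentially small gap. These results do not apply to PDBO, for which we know of no earlier superpolynomial lower bound.

Our starting point is the familiar fact that dense pieces joined by long paths give a tiny spectral gap [9]. Such pieces choose their signs independently, but a wrong choice need only cost one edge per path. The main difficulty is to make it cost half of *all* edges. We do this with a relay that carries each choice along a path of length $\Theta(n)$ without letting the choices influence each other. The analysis also uses delayed loss of stability [10] and exponential weights in the style of Combes and Thomas [11].

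Our contributions, under the step-size conditions of Section 3, are the following.

- **Superexponential Lower Bound.** For fixed $\kappa\in(1,2)$, PDBO can need $n^{\Omega(n)}$ iterations to reach a nearly binary point that beats a random cut of a bipartite graph by $\varepsilon|E|$ (Theorem 3.7).
- **Matching Upper Bound.** With suitable steps, $n^{O(n)}$ iterations reach the optimum on every connected bipartite graph with high probability (Theorem 3.9).
- **Failure of Every Slow Schedule.** On a Min-Cut instance with optimum $O(1)$, PDBO cuts almost half of the edges from every start, however small the dual step (Theorem 3.10).

## 2 Preliminaries

Let $W$ be the adjacency matrix, $f$ the objective of (1) on the cube, and

$$L(x,y)=f(x)+\sum_i y_i(x_i^2-x_i).$$

**Definition 2.1 (PDBO [1]).** Given $\alpha,\beta>0$, $\delta\in(0,\frac12)$ and $y^0=\bar y\mathbf 1$, the method iterates

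$$x^{t+1}=\Pi_{[0,1]^n}\big(x^t-\alpha\nabla_xL(x^t,y^t)\big),\qquad y_i^{t+1}=y_i^t-\beta x_i^t(1-x_i^t).$$

If $y_i^t\le0$, $|x_i^t-\frac12|\le\delta$ and $|\partial_{x_i}L|\le2\delta$, coordinate $i$ is instead *perturbed* to the nearer of $\frac12\pm\delta$. A *random start* is uniform on the cube.

**Definition 2.2 (Nearly Binary Point).** A point is *nearly binary* if $\sum_ix_i(1-x_i)\le1$. Its *cut* is obtained by rounding each coordinate to a nearest integer.

Every $\epsilon$-binary point of [1] with $\epsilon\le1$ is nearly binary.

For Min-Cut, put $s_i=2x_i-1$. For bipartite Max-Cut, also reverse the sign of $s_i$ on one side of the bipartition. In both cases the aim is to have equal signs at the two ends of as many edges as possible. With

$$a=2\alpha,\qquad b=\beta/4,\qquad \rho=b/a,$$

the unperturbed update is

$$s_i^{t+1}=\Pi\big((1-ay_i^t)s_i^t+a(Ws^t)_i\big),\qquad y_i^{t+1}=y_i^t-b\big(1-(s_i^t)^2\big), \tag{2}$$

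where $\Pi$ projects onto $[-1,1]$. We call $(Ws)_i$ the *field* at $i$.

Let $\lambda$ be the largest adjacency eigenvalue of the graph without its terminals, if it has any. Then $L(\cdot,y^0)$ is convex exactly when $\bar y\ge\lambda$. We always assume $4\alpha\bar y\le1$, that is, $a\bar y\le\frac12$.

**Definition 2.3 (Clock and Lag).** The *clock* is $\mu_t=\bar y-bt$. The *lag* of vertex $i$ is
$$e_i^t=y_i^t-\mu_t=b\sum_{\tau<t}(s_i^\tau)^2\ge0.$$

No perturbation occurs while $\mu_t>0$. The projection acts at $i$ only if $|(Ws)_i|>y_i$.

**Remark 2.4.** On a bipartite graph, let $y_i$ be the degree of $i$. Then $L(\cdot,y)$ is convex and is minimized by the maximum cut. Our Max-Cut instances therefore have an exact convex extension within the family that PDBO searches.

## 3 Methodology

Section 3.1 constructs the instances and Section 3.2 follows PDBO on them. The proofs are in Appendix A.

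### 3.1 Hard Instances

Fix $\varepsilon\in(0,\frac12)$ and an odd $d\ge4/\varepsilon^2$. For $\sigma\in\{\pm1\}^K$ and a $d$-subset $S\subseteq[K]$, write $h_S=\sum_{k\in S}\sigma_k$.

**Definition 3.1 (Balanced Signs).** The vector $\sigma$ is *balanced* if the average of $|h_S|$ is at most $2\sqrt d$ and, for every $k$ and every odd $m\in[1,d]$,

$$\#\{S\ni k:\sigma_kh_S=m\}\ \ge\ \#\{S\ni k:\sigma_kh_S=-m\}.$$

Suppose $K\to\infty$ and $K^{-1}\sum_k\sigma_k\to0$. Then the average of $h_S^2$ tends to $d$. For a random $S\ni k$, the law of $\sigma_kh_S$ tends, uniformly in $k$, to that of $1$ plus a sum of $d-1$ independent signs. This law strictly prefers $m$ to $-m$. We can therefore fix an even $K>d+4/\varepsilon$ such that every $\sigma$ with zero sum is balanced, and a uniform $\sigma$ is balanced with probability at least $1-\varepsilon/2$.

Let $N\to\infty$ and put $p=N^7$ and $\Lambda=N^{10}$. Define

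$$r_1=1,\qquad \ell_j=\lceil r_j/10\rceil,\qquad r_{j+1}=r_j+\ell_j,$$

and let $J=\Theta(\log N)$ be the last index with $r_J\le p^3$. Set

$$\lambda_j=10j\Lambda\quad(0\le j<J),\qquad\lambda_J=10J^2\Lambda.$$

**Definition 3.2 (The Graphs).** The graph $G_N$ has three ingredients.

- **Arms.** There are $K$ arms, each with levels $1,\dots,r_J$. Each level $r_j$ consists of $p$ *hubs*, and every other level is a single vertex. Consecutive levels are completely joined.
- **Stations.** The hubs at level $r_j$ of an arm are completely joined to $q_j=\lambda_j^2/p$ new vertices, called *leaves*. This copy of $K_{p,q_j}$ is *station $j$*, and its largest eigenvalue is $\lambda_j$. Station $J$ is the *seed*.
- **Voters.** For each $d$-subset $S$ and each $i\in[p]$, there are $p^2$ *voters* adjacent to the $i$th level-1 hub of each arm in $S$. The $p^3$ voters belonging to $S$ form the set $V_S$.

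The Min-Cut instance $G_N'$ is obtained by deleting the seeds, joining level $r_J-1$ of half of the arms to the source, and joining that level of the other arms to the sink.

The graph $G_N$ is connected and bipartite. Both graphs have $n=\Theta(p^3)$ vertices, and $\ell_{J-1}=\Theta(n)$. There are $d\binom Kdp^3$ voter edges and, for large $N$, at most $2Kp^3$ other edges. The other edges thus form at most an $\varepsilon/2$ fraction of $E$. The edges outside the stations have an adjacency matrix of norm $O(p)$.

**Definition 3.3 (Locked Station).** Let $\gamma_j=p/(\lambda_j-3\Lambda)$. A station $j$

- is *ripe* if $y_i\le\lambda_j+2\Lambda$ on its hubs and $y_i\le\lambda_j-3\Lambda-1$ on its leaves;
- has *amplitude* $z\in(0,1]$ with sign $\sigma$ if $\sigma s_i\ge z$ on its hubs and $\sigma s_i\ge\gamma_jz$ on its leaves;
- is *locked* if it is ripe and has amplitude $1$.

In $G_N'$, a terminal counts as a locked seed.

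### 3.2 Convergence Analysis

In the next three propositions, $N$ is large, $\rho\le n^{-4}$ and $\bar y\ge\lambda_{J-1}+6\Lambda$. We first show that the seeds choose independent signs despite the convex start.

**Proposition 3.4.** Fix $\kappa\in(1,2)$. There are $c>0$ and $C\ge4$ with the following property. Run PDBO on $G_N$ from a random start, with

$$\bar y=\kappa\lambda,\qquad4\alpha\bar y\le1,\qquad2\alpha\lambda\le2-\kappa \tag{3}$$

and $n^{-cn}\le\beta/\alpha\le n^{-C}$. There are independent uniform signs $\sigma_1,\dots,\sigma_K$ such that, with probability $1-o(1)$, each seed $k$ locks with sign $\sigma_k$ while $\mu_t>\lambda_{J-1}+5\Lambda$.

The remaining stations become unstable one after another. Station $j$ is at distance $\ell_j\approx r_j/10$ from the locked station above it, but at distance $2r_j$ from its counterparts in other arms. It therefore follows its own arm.

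**Proposition 3.5.** In $G_N$ or $G_N'$, suppose a seed is locked while $\mu_t>\lambda_{J-1}+5\Lambda$. Then station 1 of its arm locks with the same sign while $\mu_t>5\Lambda$.

The voters carry almost all the edges, but on balance they reinforce the hubs they are attached to.

**Proposition 3.6.** In $G_N$ or $G_N'$, suppose the first stations of all arms lock with balanced signs while $\mu_t>5\Lambda$. Then they remain locked forever. From then on, the fraction of edges whose ends round to equal signs lies in $[\frac12-\varepsilon,\frac12+\varepsilon]$.

These propositions give the main result.

**Theorem 3.7.** Fix $\varepsilon\in(0,\frac12)$ and $\kappa\in(1,2)$. There are $c,C>0$ such that the following holds on the connected, unweighted, bipartite graph $G_N$ for all large $N$. Run PDBO for Max-Cut from a random start, with any $\delta\in(0,\frac12)$ and parameters satisfying (3). With probability at least $1-\varepsilon$:

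1. if $n^{-cn}\le\beta/\alpha\le n^{-C}$, every nearly binary iterate cuts at most $(\frac12+\varepsilon)|E|$ edges;
2. if $\beta/\alpha<n^{-cn}$, none of the first $n^{cn}$ iterates is nearly binary.

The parallel starts used in [1] do not remove the obstruction.

**Corollary 3.8.** Under the conditions of Theorem 3.7(1), run $B$ random starts on the disjoint union of $n$ copies of $G_N$. With probability at least $1-Be^{-2\varepsilon^2n}$, no nearly binary iterate of any run cuts more than a $\frac12+2\varepsilon$ fraction of the edges.

The scale $n^{-\Theta(n)}$ in Theorem 3.7 is optimal.

**Theorem 3.9.** Fix $\kappa>1$ and $\delta\in(0,\frac12)$. Let $G$ be a connected, unweighted, bipartite graph with sufficiently many vertices $n$. Run PDBO for Max-Cut from a random start, with $\bar y=\kappa\lambda$, $4\alpha\bar y\le1$ and $\beta/\alpha\le n^{-12n}$. With probability $1-n^{-n+O(1)}$, it reaches within $O(n^2/\beta)$ iterations a nearly binary point that cuts every edge, and all later iterates have the same cut.

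For $\alpha=n^{-O(1)}$ and $\beta=\alpha n^{-12n}$, this is $n^{O(n)}$ iterations. For Min-Cut, even this much time does not help.

**Theorem 3.10.** Fix $\varepsilon\in(0,\frac12)$ and $\kappa>1$, and let $N$ be large. The minimum cut of $G_N'$ has at most $K/2=O_\varepsilon(1)$ edges. Run PDBO from any point, with any $\delta\in(0,\frac12)$, $\bar y\ge\kappa\lambda$, $4\alpha\bar y\le1$ and $0<\beta/\alpha\le n^{-4}$. Then every sufficiently late iterate cuts at least $(\frac12-\varepsilon)|E|$ edges.

## 4 Discussion

**Faster dual steps.** The scaling $(W,y,\alpha,\beta)\mapsto(wW,wy,\alpha/w,w\beta)$ preserves (2), and the lower-bound proofs never use the gradient threshold in the perturbation rule. Hence, if all edges have weight $w$, Theorem 3.7(1) holds with $\beta/(\alpha w^2)$ in place of $\beta/\alpha$. A common weight of polynomial size covers the choice $\beta=\alpha$ made for Max-Cut in [1].

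**Linear continuation.** Theorems 3.7 and 3.10 also hold for the predetermined schedule $y_i^t=\mu_t$. All lags then vanish, and only the proof of (9) below changes. At the time $t_1$ used there, each voter has the sign of its field and magnitude $O(1/\Lambda)$. Up to sign, voters with equal $|h|$ follow the same map, which is nonexpansive while $\mu_t\ge0$. They saturate permanently before $\mu_t$ reaches $0$. This gives (9).

**Scope.** Theorem 3.7 does not cover $\kappa=1$ or $\kappa\ge2$. For $\kappa>2$ the dynamics are different. By (4) below,
$$\|s^t\|\le\sqrt n\exp\big(-\kappa(\kappa-2)\lambda^2/(2\rho)\big)\quad\text{whenever }0\le\mu_t\le\lambda,$$
so a slow run stays at the center of the cube until the clock reaches zero. Like the analysis in [1], ours assumes exact arithmetic. Our graphs are large and very irregular, and we make no claim about benchmark instances.

## 5 Conclusions

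In the slow regime with parameters (3), the binarity guarantee of PDBO cannot be upgraded to any fixed approximation ratio above $\frac12$ in $n^{o(n)}$ iterations, even on bipartite graphs. On connected bipartite graphs, $n^{O(n)}$ iterations already give the optimum. Since the construction relies on unequal degrees, it is natural to ask whether degree-scaled dual steps avoid it.

## A Proofs

Norms are Euclidean, and $\circ$ is the entrywise product. Implied constants may depend on $\varepsilon$ and $\kappa$. An event happens *quickly* if it takes $O(n^3/a)$ steps, during which the clock falls by $O(\rho n^3)=o(1)$. The *outer field* of a hub is the part of its field that does not come from leaves.

### A.1 Auxiliary Lemmas

**Lemma A.1.** While $\mu_t\ge\Lambda$:

1. a non-hub of degree $\Delta$ has lag at most $4\Delta^2/\Lambda=o(\Lambda)$;
2. if $\mu_t\le\bar y-1$, every outer field has magnitude at most $3p$;
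3. if $j<J$ and $\mu_t\ge\lambda_j+\Lambda$, the hubs of station $j$ have lag $o(\Lambda)$.

*Proof.* Suppose $0\le X_{t+1}\le(1-am_t)X_t+aF$ from time $t_0$ on, where $m_t\ge\Lambda$ falls by $b$ per step. Induction and comparison with $\int m^{-2}dm$ give

$$X_t\le X_{t_0}(1-a\Lambda)^{t-t_0}+\frac F{m_t},\qquad b\sum_{t_0\le\tau<t}X_\tau^2\le\frac{2(\rho X_{t_0}^2+F^2)}\Lambda.$$

Take $X=|s_i|$, $m_t=\mu_t$, $t_0=0$ and $F=\Delta\le2p$. This proves the first claim. It also shows that voters have magnitude $O(1/\Lambda)$ once $\mu_t\le\bar y-1$. Outer fields are then at most $2p+O(p^2/\Lambda)\le3p$.

For the third claim, let $t_0$ be the first time with $\mu_t\le\bar y-1$. The lag at $t_0$ is at most $2$. Put

$$X=\max\Big\{\max_{\text{hubs}}|s_i|,\ \frac{\lambda_j}p\max_{\text{leaves}}|s_i|\Big\}.$$

The recursion holds with $m_t=\mu_t-\lambda_j$, $F=3p$ and $X_{t_0}\le\lambda_j/p$. The lag is therefore $O(p^2/\Lambda)=o(\Lambda)$. ∎

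**Lemma A.2.** Suppose a ripe station has amplitude $z$ with sign $\sigma$, and $\sigma$ times each of its outer fields is at least $-\Lambda z/2$. If $\mu_t>0$ or $z=1$, it has amplitude $\min\{1,(1+a)z\}$ at the next step.

*Proof.* Take $\sigma=1$. Before projection, a leaf has value at least
$$\gamma_jz\big(1+a(\lambda_j-3\Lambda-y_i)\big)\ge(1+a)\gamma_jz.$$
Since $q_j\gamma_j\ge\lambda_j+3\Lambda$, a hub has value at least $(1+a\Lambda/2)z$. When $z=1$, hubs cannot be perturbed, and a perturbation cannot decrease a positive leaf. ∎

Ripeness is permanent, because multipliers never increase. Hence a locked station $j\ge2$, whose outer fields have magnitude at most $2p$, stays locked forever. By Lemma A.1, a locked station 1 stays locked while $\mu_t\ge\Lambda$.

**Lemma A.3.** Let $u^t=\max\{-s^t,0\}$. Let $U$ be a set of nonterminal vertices, and let $\partial U$ be the set of its neighbors outside $U$. Suppose $\omega>0$ on $U\cup\partial U$ and $W\omega\le\Gamma\omega$ on $U$. Put $X_t=\max_{i\in U}u_i^t/\omega_i$. If $\mu_t\ge\Gamma+1$ and $u^t\le\omega$ on $\partial U$, then
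$$X_{t+1}\le(1-a)\max\{X_t,1\}.$$

*Proof.* By (2) and $y_i^t\ge\mu_t$, we have $u^{t+1}\le(1-a\mu_t)u^t+aWu^t$ on $U$. Substitute $u^t\le\max\{X_t,1\}\omega$. ∎

### A.2 Proof of Proposition 3.4

**Step 1: approximate eigenvectors.** Weyl's inequality gives $\lambda_J\le\lambda\le\lambda_J+O(p)$. In particular, $\lambda\le\sqrt n$ and $\lambda_{J-1}=o(\lambda)$.

Put $\ell=\ell_{J-1}$. Let $A_k$ consist of seed $k$ and the path of $\ell-1$ single vertices below it, numbered from the seed. Let $v_k$ be the unit Perron vector of the subgraph induced on $A_k$, extended by zero, and let $\lambda'\in[\lambda_J,\lambda]$ be its eigenvalue.

Non-hubs have degree less than $\lambda'$, so the largest entry of $v_k$ is its common hub value $v_H\ge n^{-1/2}$. Its leaf value is $pv_H/\lambda'$. If $m_i$ is its largest entry on the path vertices numbered $i$ or higher, then $\lambda'm_i\le2m_{i-1}$ for $i\ge2$. Hence

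$$\|(W-\lambda')v_k\|\le\sqrt p\,(2/\lambda')^{\ell-2}=n^{-\Omega(n)}.$$

Let $Q$ project onto the span of the $v_k$, and let $P=I-Q$. The second eigenvalue of $A_k$ is $O(p)$, and the edges outside these subgraphs have norm at most $\lambda_{J-1}+O(p)$. Thus $PWP\preceq\frac\lambda2P$. Also
$$W-\lambda'Q-PWP=(W-\lambda')Q+Q(W-\lambda')P$$
has norm $n^{-\Omega(n)}$, so $\lambda-\lambda'\le n^{-\Omega(n)}$. For a small enough $c>0$, the assumption $\beta/\alpha\ge n^{-cn}$ therefore gives

$$\|(W-\lambda)Q\|\le\rho^2.$$

**Step 2: contraction and return.** Put $\eta=\bar y-\lambda=(\kappa-1)\lambda$ and $R_t=\prod_{\tau<t}(1+a(\lambda-\mu_\tau))$. While $\mu_t>0$, we have $|s^{t+1}|\le((1-a\mu_t)I+aW)|s^t|$. Together with $\log(1+x)\le x$, this yields

$$\|s^t\|\le\sqrt nR_t,\qquad\log R_t\le-\frac{\eta^2-(\mu_t-\lambda)^2}{2\rho}. \tag{4}$$

Let $T$ be the first time with $\mu_T\le\lambda$ and $R_T\ge1/n$. Put $\theta=(2-\kappa)/6$. Using $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, and $a\lambda\le2-\kappa$, we get

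$$\int_{\theta\lambda}^{\bar y}\log\big(1+a(\lambda-\mu)\big)\,d\mu\ge a\lambda^2\Big(\frac{\kappa(2-\kappa)}2-\theta-\frac{a\lambda\kappa}3\Big)\ge0.$$

The integrand is monotone and varies by at most $\log3$ on $[0,\bar y]$. So $R_t\ge\frac13$ when the clock first falls to $\theta\lambda$ or below. With (4), this shows

$$\theta\lambda-b\le\mu_T<\lambda-\eta/2,\qquad R_T\le\frac3{2n}. \tag{5}$$

The times up to $T$ fall into three ranges:

- While $\mu_t\ge\lambda+\eta/2$, we have $R_t\le(1-a\eta/2)^t$.
- While $|\mu_t-\lambda|\le\eta/2$, we have $R_t\le\exp(-3\eta^2/(8\rho))$.
- Afterwards, $R_t$ grows by a factor of at least $1+a\eta/2$ per step until it reaches $R_T$.

Summing $(s_i^t)^2\le\min\{1,nR_t^2\}$ over these ranges bounds all lags up to time $T$ by

$$\bar e=O(\rho\log n/\lambda)\le\rho. \tag{6}$$

**Step 3: the projection is inactive before $T$.** In the last two ranges, the vector before projection has norm at most $\sqrt nR_{t+1}<1$. In the first range, non-hubs have degree below $\mu_t$, so only hubs need attention.

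Fix a hub, and let $Z_t$ be the sum of $s^t$ over its $O(p^2)$ leaf and voter neighbors. Their degrees sum to at most $\lambda_J^2$, so

$$|Z_{t+1}|\le(1-a\mu_t)|Z_t|+a(\lambda_J^2+n\bar e).$$

By Hoeffding's inequality, $|Z_0|\le\lambda_J$ for all hubs except with probability $ne^{-\Omega(N^6)}$. The recursion preserves this bound throughout the first range. Hub fields then have magnitude at most $\lambda_J+2p\le\mu_t$, as required.

**Step 4: the initial signs survive.** Write $\hat s^t=s^t/R_t=\sum_k\phi_k^tv_k+w^t$, where $Qw^t=0$. Then $\|\hat s^t\|\le\sqrt n$ and, for $t<T$,

$$\hat s^{t+1}=\hat s^t+a_t\big((W-\lambda)\hat s^t-e^t\circ\hat s^t\big),\qquad a_t=\frac a{1+a(\lambda-\mu_t)}\in\big[\tfrac23a,2a\big].$$

The matrix $I+a_t(W-\lambda)$ is positive semidefinite, since $a(\mu_t+\lambda)\le1$. Step 1 gives $\|w^{t+1}\|\le(1-a_t\lambda/2)\|w^t\|+2a_t\sqrt n\rho$. Hence

$$\|w^t\|\le\sqrt n(1-a\lambda/3)^t+4\sqrt n\rho/\lambda.$$

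The $v_k$ have disjoint supports, so

$$\big|\phi_k^{t+1}-\big(1-a_t\langle v_k,e^t\circ v_k\rangle\big)\phi_k^t\big|\le a_t\big(\sqrt n\rho^2+\rho\|w^t\|\big).$$

We have $\eta/\rho\le aT\le2\lambda/\rho$. The right sides therefore sum to $O(n\rho)$. By (6), the factors multiplying $\phi_k^t$ have product at least $e^{-4aT\bar e}\ge n^{-C_0}$, where $C_0$ does not depend on $C$. Consequently

$$\phi_k^T=\pi_k\phi_k^0+O(n\rho),\qquad n^{-C_0}\le\pi_k\le1,\qquad\|w^T\|=O(n\rho). \tag{7}$$

The variables $\phi_k^0=\langle v_k,s^0\rangle$ are independent and symmetric, with densities at most $1/(2v_H)\le\sqrt n/2$. Their signs $\sigma_k$ are thus independent and uniform. With probability $1-o(1)$, all satisfy $|\phi_k^0|\ge1/n$. Taking $C=C_0+5$ in (7), we obtain
$$\sigma_k\phi_k^T\ge\tfrac12n^{-C_0-1},\qquad \|w^T\|=O(n^{-3})|\phi_k^T|.$$

**Step 5: locking.** Fix $k$ and assume $\sigma_k=1$, replacing $s$ by $-s$ if necessary. Put $z=R_T\phi_k^Tv_H/2\ge n^{-O(1)}$. Since $\gamma_J=(1+o(1))p/\lambda'$, the seed has amplitude $z$ at time $T$. Moreover $s_i^T\ge-z$ on its path. By (5) and (6), the seed is ripe.

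Set $\omega=z$ on its hubs and $\omega_i=z+2^{i-\ell+1}$ on path vertex $i$. Apply Lemma A.3 to the path vertices $1,\dots,\ell-2$, with $\Gamma=p+3$. The boundary condition at vertex $\ell-1$ is automatic. So, while the hubs remain positive, their outer field is at least $-\omega_1\ge-2z$.

Lemma A.2 in turn keeps the hubs positive and multiplies the amplitude by $1+a$ per step. The seed therefore locks quickly, while $\mu_t\ge\theta\lambda-1>\lambda_{J-1}+5\Lambda$. ∎

### A.3 Proof of Proposition 3.5

Fix the arm and take its sign to be $+1$. Suppose station $j+1$ is locked before the clock reaches $\lambda_j+5\Lambda$. We show that station $j$ locks before it reaches $\lambda_j-5\Lambda=\lambda_{j-1}+5\Lambda$. Induction on $j=J-1,\dots,1$ then proves the proposition. We start at the first time with $\mu_t\le\lambda_j+5\Lambda$.

**Step 1: the other arms have little influence.** Divide the vertices into classes: the levels of the arms, the leaf sets of the stations, and the sets $V_S$. A terminal is a class of size one.

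Let $U$ consist of all voters and all levels below $r_j$ in all arms, together with their leaves. Let $U'$ add, in the fixed arm, the levels $r_j,\dots,r_{j+1}-1$ and the leaves of station $j$.

Assign depth $r_j-l$ to level $l\le r_j$ of another arm, depth $r_j$ to the voters, and depth $r_j+l$ to level $l$ of the fixed arm. Leaves have the depth of their hubs. For a vertex $i$ in class $A$, put

$$\omega_i=N^{-2\,\mathrm{depth}(i)}\sqrt{p/|A|}.$$

If $i$ has $m$ neighbors in class $A'$, then $m\sqrt{|A|/|A'|}$ equals $\lambda_{j'}$ inside station $j'$ and is at most $p$ otherwise. Depth is constant inside a station and changes by one along other edges. Each class is adjacent to $O(1)$ classes, and $pN^2=o(\Lambda)$. Hence

$$W\omega\le(\lambda_j+o(\Lambda))\,\omega\ \text{ on }U',\qquad W\omega\le(\lambda_{j-1}+o(\Lambda))\,\omega\ \text{ on }U.$$

The set $\partial U'$ consists of level $r_j$ of the other arms, where $\omega=1$, and the locked level $r_{j+1}$, where $u=0$. Since $\min\omega\ge n^{-O(n)}$, Lemma A.3 quickly gives $u\le\omega$ on $U'$. It maintains this while $\mu_t\ge\lambda_j+\Lambda$.

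On levels $r_j,\dots,r_{j+1}-1$ of the fixed arm, the negative contribution to the field is then

$$(Wu)_i\le2\lambda_j\omega_i\le N^{14-4r_j}. \tag{8}$$

On the hubs it is also at most $2\lambda_jN^{-4}\le p/2$.

**Step 2: the signal arrives.** By Lemma A.1, $1\le y_i\le2\lambda_j$ on $U'\setminus U$. Suppose such a vertex has field at least $\varphi/2$ from some time on, where $n^{-O(n)}\le\varphi\le p$. Its negative part shrinks by a factor $1-a$ per step. Also, $s_i$ increases by at least $a\varphi/4$ before projection whenever $s_i\le\varphi/(8\lambda_j)$. Thus
$$s_i\ge\varphi/(8\lambda_j)\ge\varphi N^{-11}$$
after $O(n\log n/a)$ steps. The update is monotone in $s_i$, so this bound persists as long as the field bound does.

If $\ell_j=1$, the hubs receive $p$ from the locked level, and we take $\varphi=p$.

If $\ell_j\ge2$, then $r_j\ge11$ and $11(\ell_j-1)\le1.1r_j$. The bound (8) is then at most $\frac12N^{-11(\ell_j-1)}$. We apply the observation successively to levels $r_{j+1}-m$, for $m=1,\dots,\ell_j$, with $\varphi=N^{-11(m-1)}$.

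In both cases the hubs reach $z_0=N^{-11\ell_j}$. The leaves then reach $pz_0/(8\lambda_j)\ge\gamma_jz_0/16$. All of this happens quickly, and station $j$ now has amplitude $z_0/16$.

**Step 3: the signal persists and grows.** The bounds of Step 2 imply $u=0$ on $U'\setminus U$. Given this, Lemma A.3 applied to $U$ preserves $u\le\omega$ for one more step whenever $\mu_t\ge\lambda_j-5\Lambda$. Conversely, $u\le\omega$ gives (8), which preserves the bounds of Step 2 for one more step. By joint induction, both persist throughout this range. In particular, the outer fields of station $j$ are nonnegative.

Lemma A.1 and the monotonicity of $y$ show that the station is ripe once $\mu_t\le\lambda_j-4\Lambda$. Lemma A.2 then locks it quickly. ∎

### A.4 Proof of Proposition 3.6

Let $t_1$ be the last time with $\mu_t\ge\Lambda$. The stations remain locked through $t_1$. As long as they are locked, a voter in $V_S$ has constant field $h=h_S$, and $|h|\ge1$ because $d$ is odd. We analyze the voters under these constant fields.

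Put $\xi=ys-h$. Without projection or perturbation,

$$\xi^{t+1}=(1-ay^t)\xi^t-b\big(1-(s^t)^2\big)s^{t+1}.$$

Neither occurs before $t_1$. The clock falls by more than $3\Lambda$ between locking and $t_1$, so $|\xi^{t_1}|\le ne^{-3\Lambda^2/\rho}+\rho/\Lambda\le2\rho$.

If $y^t\ge\frac12$ and $|\xi^t|\le2\rho$, then $y^t\ge|h|-2\rho$, so $y^{t+1}\ge\frac12$. An unprojected step also preserves $|\xi|\le2\rho$. If the projection acts, then $|h|>y^t$ and the voter stays at $\operatorname{sign}h$ forever. Thus voters are never perturbed, and for all $t\ge t_1$,

$$y^t\ge\tfrac12,\qquad|s^t-\Pi(h/y^t)|\le4\rho.$$

It follows that $|y^{t+1}-\Phi(y^t)|\le8b\rho$, where $\Phi(y)=y-b+b\min\{1,h^2/y^2\}$ is nonexpansive on $(0,\infty)$. By Lemma A.1, voter multipliers differ by $O(1/\Lambda)$ at $t_1$. Up to time $t_2=t_1+\lceil n^2/b\rceil$, the multipliers of two voters with equal $|h|$ therefore differ by $O(1/\Lambda+\rho n^2)=O(1/\Lambda)$.

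From $t_2$ on, $|\Pi(h/y^t)|\ge1-1/\Lambda$. Indeed, this quantity is nondecreasing. If it were still smaller at $t_2$, the multiplier would have fallen from $O(\Lambda)$ by at least $n^2/(2\Lambda)$, contradicting $y^{t_2}\ge\frac12$.

So, for all $t\ge t_1$, there are numbers $\psi_t(m)\ge0$ such that every voter satisfies

$$s^t=\operatorname{sign}(h)\,\psi_t(|h|)+O(1/\Lambda). \tag{9}$$

Consider a level-1 hub of arm $k$. By (9) and Definition 3.1, its outer field times $\sigma_k$ is at least

$$-p+p^2\sum_{S\ni k}\operatorname{sign}(\sigma_kh_S)\,\psi_t(|h_S|)-O(p^2/\Lambda)\ \ge\ -p-O(p^2/\Lambda)\ \ge\ -\Lambda/2.$$

Lemma A.2 keeps the stations locked for one more step. By induction, they stay locked forever.

Whichever sign a voter in $V_S$ takes, it agrees with $(d\pm|h_S|)/2$ of its neighbors. The agreeing fraction of voter edges is thus within $1/\sqrt d\le\varepsilon/2$ of $\frac12$. The other edges change the overall fraction by at most $\varepsilon/2$. ∎

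### A.5 Proofs of Theorem 3.7, Corollary 3.8 and Theorem 3.10

*Theorem 3.7.* With probability $1-o(1)$, at least a third of the voters start in $[-\frac12,\frac12]$. They remain there while $\mu_t\ge2d$, because $(1-a\mu_t)/2+ad\le\frac12$. No iterate in this period is nearly binary.

In the second case of the theorem, the clock falls by less than $1$ in $n^{cn}$ steps, which proves the claim. In the first case, the seeds lock with balanced signs with probability at least $1-\varepsilon/2-o(1)$, by Proposition 3.4. Propositions 3.5 and 3.6 then bound the cut of every iterate with $\mu_t\le5\Lambda$. These include all nearly binary iterates. ∎

*Corollary 3.8.* The union has the same $\lambda$, and its copies evolve independently. A nearly binary point of the union is nearly binary on each copy. By Hoeffding's inequality, the conclusion of Theorem 3.7(1) fails on more than $2\varepsilon n$ copies with probability at most $e^{-2\varepsilon^2n}$. Otherwise the cut fraction is at most $(1-2\varepsilon)(\frac12+\varepsilon)+2\varepsilon\le\frac12+2\varepsilon$. A union bound over the runs completes the proof. ∎

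*Theorem 3.10.* The source has degree $K/2$. Since $\lambda\ge\lambda_{J-1}$ and $J\to\infty$, we have $\bar y\ge\lambda_{J-1}+6\Lambda$ for large $N$. The terminals act as locked seeds from time zero. Their signs sum to zero over the arms and are therefore balanced. Propositions 3.5 and 3.6 apply to every starting point. ∎

### A.6 Proof of Theorem 3.9

**Step 1: spectral bounds.** Let $v$ be the unit Perron vector. Adjacent entries have ratio at most $\lambda<n$, so $\min_iv_i\ge n^{-n}$. For a unit vector $w\perp v$,

$$w^\top(\lambda-W)w=\sum_{ij\in E}v_iv_j\Big(\frac{w_i}{v_i}-\frac{w_j}{v_j}\Big)^2\ge\frac{n^{-2n}}n\ge n^{-3n}.$$

Indeed, the ratios $w_i/v_i$ take both signs and one has magnitude at least $1$. They therefore change by at least $1$ along some path, and Cauchy–Schwarz applies.

**Step 2: the Perron component is not too small.** Let $M=(1-a\bar y)I+aW$. This matrix is entrywise nonnegative and positive semidefinite, with $\|M\|=1-a\eta\ge\frac12$, where $\eta=(\kappa-1)\lambda$. Define
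$$\tilde s^0=s^0,\qquad\tilde s^{t+1}=\Pi(M\tilde s^t),\qquad t_0=\lceil\log n/(a\eta)\rceil.$$
Then $\|\tilde s^{t_0}\|\le n^{-1/2}$.

A vertex $i$ of minimum degree has degree at most $\lambda$, so the projection never acts there. The iteration is monotone. Hence $\langle v,\tilde s^{t_0}\rangle$ increases in $s_i^0$ with slope at least $v_i(1-a\bar y)^{t_0}\ge n^{-n-O(1)}$. Conditioning on the other coordinates shows that $|\langle v,\tilde s^{t_0}\rangle|\ge2n^{-2n}$ with probability $1-n^{-n+O(1)}$.

The true update adds $a(\bar y\mathbf 1-y^t)\circ s^t$ before projection, and $0\le\bar y-y_i^t\le bt$. So $\|s^{t_0}-\tilde s^{t_0}\|\le\sqrt n\,\rho(at_0)^2\le n^{-2n}$. We obtain
$$\|s^{t_0}\|<1,\qquad|\langle v,s^{t_0}\rangle|\ge n^{-2n}.$$

**Step 3: alignment.** Put $t_1=t_0+\lceil n^{4n}/a\rceil$. Since $bt_1=o(1)$, all multipliers stay above $\lambda$ up to $t_1$. Thus $\|s^t\|<1$ on $[t_0,t_1]$, and the projection is inactive there.

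After division by $\|M\|$, the update matrices differ from $M/\|M\|$ by a total norm of at most $2\rho(at_1)^2\le n^{-4n}$. By Step 1, $(M/\|M\|)^{t_1-t_0}$ is within $\exp(-n^n)$ of $vv^\top$. Therefore

$$\|M\|^{-(t_1-t_0)}s^{t_1}=\langle v,s^{t_0}\rangle v+O(n^{-4n}).$$

Every entry of the main term has magnitude at least $n^{-3n}$. So all entries of $s^{t_1}$ have one strict sign, say positive. Both (2) and the perturbation preserve positivity, so every later iterate cuts all edges.

**Step 4: binarity.** Suppose $y_i<-1$ at some later time. Then $(Ws)_i-y_is_i>s_i$. Vertex $i$ is perturbed at most once more, and every other step raises $s_i$ by at least $2a\delta$ until it equals $1$, where it stays. Hence, for large $n$ and all $t$,
$$y_i^t\ge-1-b\big(3+1/(2a\delta)\big)\ge-2.$$

As in [1], each iterate that is not nearly binary lowers $\sum_iy_i$ by more than $\beta$. There are thus at most $n(\bar y+2)/\beta$ such iterates. Since $t_1\le1/\beta$ and $\bar y\le\kappa n$, the theorem follows. ∎
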